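\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,stmaryrd,url}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}[1]{\Vert #1\Vert}
\newcommand{\md}[1]{\llbracket #1\rrbracket}
\newcommand{\At}{\texttt{At}}

\title{Kripke-Lewis semantics for belief update and belief revision:\\
a short proof and a corrected statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Bonanno's characterization of belief update, strong belief update and belief revision by Kripke-Lewis models: (1) the partial belief change function at a state of a model of the appropriate type extends to a full function of that type, and (2) every full function arises in this way. All three types and both directions rest on one lemma, which says that the axioms are the images of the semantic properties under the map that sends an event to its theory. The statement needs three qualifications, and we show that none can be dropped. With infinitely many atoms, the representing model is required to have the semantic properties for truth sets of formulas, rather than for all events. For strong update, a state with complete beliefs must have a single accessible state. For revision, the properties must include the counterpart of the seventh AGM axiom.
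\end{abstract}

\section{Introduction}

The two standard theories of belief change are revision, axiomatized by Alchourr\'on, G\"ardenfors and Makinson (AGM) in \cite{AGM85}, and update, axiomatized by Katsuno and Mendelzon (KM) in \cite{KM91}. Bonanno \cite{Bon23} gave them a common semantics, in which the input $\phi$ leads the agent to accept $\psi$ exactly when she believes the conditional ``if $\phi$ then $\psi$''. His main result has two parts: (A) the partial function obtained from a suitable model extends to a full KM or AGM function, and (B) every such function is obtained from a suitable model. The proof draws on eight preliminary propositions and four lemmas. It goes through the axioms one at a time, in each direction, first for update and then for revision. The proof for strong update is omitted.

We keep Bonanno's two constructions and replace their verification with a single argument. At a given state, all that matters about the selection function is its union over the doxastically possible states. When the semantic properties are written in terms of this union, taking theories turns each of them into the corresponding axiom, and in the canonical model this step is reversible. Update, strong update and revision are thereby treated together. Beyond elementary propositional logic, we use only Lindenbaum's lemma.

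Some clauses of the result are false as printed in \cite{Bon23}, so our statement has three qualifications.\footnote{All references to \cite{Bon23}, including numbering, are to the October 2023 preprint. We make no claim about the wording of later versions.}
\begin{enumerate}
\item If there are infinitely many atoms, the model in (B) is only required to have the semantic properties for events that are truth sets of formulas. These are also the only events treated in the original proof of (B).
\item For strong update, (A) assumes that, if beliefs at the given state are complete, then only one state is accessible from it.
\item Revision frames have the property corresponding to the seventh AGM axiom. The original proof uses this property, although the original definition leaves it out.
\end{enumerate}

Section \ref{SEC:functions} recalls the axioms and Section \ref{SEC:frames} the semantics. Section \ref{SEC:main} proves the characterization. Section \ref{SEC:compare}, which is not needed for that proof, shows that the three qualifications are necessary. Section \ref{SEC:lit} discusses earlier work and Section \ref{SEC:concl} concludes.

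\section{Belief change functions}
\label{SEC:functions}

Let $\Phi_0$ be the set of Boolean formulas over a finite or countably infinite set $\At$ of atoms. Let $Cn$ denote classical consequence and put $\Gamma+\phi=Cn(\Gamma\cup\{\phi\})$. For deductively closed $\Gamma$ we have $\psi\in\Gamma+\phi$ if and only if $(\phi\to\psi)\in\Gamma$.

Fix a consistent, deductively closed set $K\subseteq\Phi_0$. A \emph{belief change function} based on $K$ assigns a set $K\circ\phi\subseteq\Phi_0$ to each formula $\phi$ in its domain. It is \emph{full} if the domain is $\Phi_0$. The \emph{basic axioms} are the following:\footnote{In \cite{Bon23} they are $(K\diamond0)$, $(K\diamond1)$, $(K\diamond3)$, $(K\diamond4)$ or, equivalently, $(K\ast1)$, $(K\ast2)$, $(K\ast5)$, $(K\ast6)$.}
\begin{itemize}[nosep]
\item $K\circ\phi$ is deductively closed and contains $\phi$;
\item $K\circ\phi=\Phi_0$ exactly when $\phi$ is a contradiction;
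\item $K\circ\phi=K\circ\psi$ whenever $\phi$ and $\psi$ are logically equivalent.
\end{itemize}
Table \ref{TAB} lists six further axioms, of which $(\diamond5)$ is also the seventh AGM axiom. The last column of the table is explained in the next section.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{l|l|l}
 & Axiom & Property\\ \hline
$(\diamond2)$ & $\phi\in K\ \Rightarrow\ K\circ\phi=K$
 & $B\subseteq E\ \Rightarrow\ c(E)=B$\\
$(\ast3)$ & $K\circ\phi\subseteq K+\phi$
 & $c(E)\supseteq B\cap E$\\
$(\ast4)$ & $\neg\phi\notin K\ \Rightarrow\ K\subseteq K\circ\phi$
 & $B\cap E\ne\varnothing\ \Rightarrow\ B\supseteq c(E)$\\ \hline
$(\diamond5)$ & $K\circ(\phi\wedge\psi)\subseteq(K\circ\phi)+\psi$
 & $c(E\cap F)\supseteq c(E)\cap F$\\
$(\diamond6)$ & $\psi\in K\circ\phi,\ \phi\in K\circ\psi\ \Rightarrow\ K\circ\phi=K\circ\psi$
 & $c(E)\subseteq F,\ c(F)\subseteq E\ \Rightarrow\ c(E)=c(F)$\\
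$(\ast8)$ & $\neg\psi\notin K\circ\phi\ \Rightarrow\ (K\circ\phi)+\psi\subseteq K\circ(\phi\wedge\psi)$
 & $c(E)\cap F\ne\varnothing\ \Rightarrow\ c(E)\cap F\supseteq c(E\cap F)$
\end{tabular}
\caption{Axioms and semantic properties.}
\label{TAB}
\end{table}

\noindent
Two more axioms concern the case where $K$ is \emph{complete}, that is, contains each formula or its negation:
\begin{itemize}[nosep,leftmargin=3.5em]
\item[$(\diamond7)$] if $K$ is complete, then $(K\circ\phi)\cap(K\circ\psi)\subseteq K\circ(\phi\vee\psi)$;
\item[$(\diamond9)$] if $K$ is complete, then $(\ast8)$ holds.
\end{itemize}

\begin{definition}
\label{DEF:types}
A \emph{type} is one of the following three lists:
\[
\begin{array}{ll}
\text{update:}&(\diamond2),\ (\diamond5),\ (\diamond6),\ (\diamond7);\\
\text{strong update:}&(\diamond2),\ (\diamond5),\ (\diamond9);\\
\text{revision:}&(\ast3),\ (\ast4),\ (\diamond5),\ (\ast8).
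\end{array}
\]
A \emph{function of type $\tau$} is a full belief change function that satisfies the basic axioms and the axioms in the list $\tau$.
\end{definition}

\begin{lemma}
\label{LEM:redundant}
A full function that satisfies the basic axioms and $(\diamond5)$ satisfies $(\diamond7)$. If it also satisfies $(\diamond2)$, then it satisfies $(\ast3)$. In particular, functions of all three types satisfy $(\ast3)$.
\end{lemma}
\begin{proof}
Let $\chi\in(K\circ\phi)\cap(K\circ\psi)$. Since $\phi$ is equivalent to $(\phi\vee\psi)\wedge\phi$, axiom $(\diamond5)$ puts $\phi\to\chi$ in $K\circ(\phi\vee\psi)$. This set likewise contains $\psi\to\chi$. As it contains $\phi\vee\psi$, it contains $\chi$. For the second claim, let $\top$ be a tautology; then $K\circ\phi=K\circ(\top\wedge\phi)\subseteq(K\circ\top)+\phi=K+\phi$.
\end{proof}

\section{Semantics: Kripke-Lewis frames}
\label{SEC:frames}

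\begin{definition}
A \emph{frame} $\langle S,\mathcal B,f\rangle$ consists of a set $S$ of states, a nonempty set $\mathcal B(s)\subseteq S$ of accessible states for each $s\in S$, and a set $f(s,E)$ for each $s\in S$ and each nonempty event $E\subseteq S$, subject to
\[
\varnothing\ne f(s,E)\subseteq E,\qquad\qquad s\in E\ \Rightarrow\ s\in f(s,E).
\]
The second condition is \emph{Weak Centering}. A state $s$ is \emph{pointed} if $\mathcal B(s)$ is a singleton. A \emph{model} is a frame with a valuation $V:\At\to2^S$.
\end{definition}

In a model, the \emph{truth set} $\tr\phi$ is the set of states at which $\phi$ is true. We call $\phi$ \emph{null} if $\tr\phi=\varnothing$. The \emph{theory} of an event $X$ is
\[
T(X)=\{\phi\in\Phi_0: X\subseteq\tr\phi\}.
\]
It is deductively closed, and it is consistent if and only if $X\neq\varnothing$.

Given a state $s$, write
\[
B=\mathcal B(s),\qquad c(E)=\bigcup_{t\in B}f(t,E)\quad\text{for }E\ne\varnothing,\qquad c(\varnothing)=\varnothing.
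\]
Thus $c(E)\subseteq E$, and $c(E)$ is nonempty whenever $E$ is. Define
\begin{equation}
\tag{RI}\label{RI}
K_s=T(B),\qquad K_s\circ\phi=T\big(c(\tr\phi)\big).
\end{equation}
The \emph{partial function at $s$} is the restriction of $\circ$ to the non-null formulas. This is the function defined in \cite{Bon23}, since for non-null $\phi$ the condition $\psi\in K_s\circ\phi$ says that $f(t,\tr\phi)\subseteq\tr\psi$ for all $t\in\mathcal B(s)$.

We denote the properties in the last column of Table \ref{TAB} by $P_{\diamond2},\dots,P_{\ast8}$, and add
\begin{itemize}[nosep,leftmargin=3.5em]
\item[$P_{\diamond7}$:] if $s$ is pointed, then $c(E\cup F)\subseteq c(E)\cup c(F)$;
\item[$P_{\diamond9}$:] if $s$ is pointed, then $P_{\ast8}$ holds.
\end{itemize}

\begin{definition}
\label{DEF:models}
A \emph{frame is of type $\tau$} if the properties indexed by the list $\tau$ hold at every state for all events $E,F$. A \emph{model is of type $\tau$} if they hold at every state for all truth sets $E,F$.
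\end{definition}

Every model based on a frame of type $\tau$ is therefore of type $\tau$.

\begin{remark}
\label{REM:free}
Two of the properties require no checking. $P_{\ast3}$ holds in every frame, by Weak Centering. $P_{\diamond7}$ follows from $P_{\diamond5}$, because $c(E\cup F)$ is the union of $c(E\cup F)\cap E\subseteq c(E)$ and $c(E\cup F)\cap F\subseteq c(F)$.
\end{remark}

\begin{remark}
Our properties are equivalent to their namesakes in \cite{Bon23}, although three of them look different. There, $P_{\diamond2}$ concludes only that $c(E)\subseteq B$; the reverse inclusion comes from $P_{\ast3}$. Next, $P_{\ast4}$ concludes that $c(E)\subseteq B\cap E$, which is no stronger since $c(E)\subseteq E$. Finally, $P_{\diamond5}$ says that every event containing $c(E\cap F)$ contains $c(E)\cap F$. Instances in which $c$ is applied to $\varnothing$ hold in every frame, so admitting them changes nothing.
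\end{remark}

\section{Correspondence and characterization}
\label{SEC:main}

Call an event \emph{closed} if it is an intersection of truth sets.

\begin{lemma}
\label{LEM:main}
Fix a model, a state $s$ and a row of Table \ref{TAB}. Let $K=K_s$ and let $\circ$ be given by \eqref{RI} on all of $\Phi_0$. If the property holds for all truth sets, then the axiom holds for all formulas. The converse is true provided that $B$ and all the events $c(\tr\phi)$ are closed.
\end{lemma}
\begin{proof}
For all events $X,Y$ and every formula $\chi$,
\begin{gather}
\chi\in T(X)\iff X\subseteq\tr\chi,\qquad\quad
\neg\chi\notin T(X)\iff X\cap\tr\chi\ne\varnothing,\label{T1}\\
T(X)+\chi=T(X\cap\tr\chi),\label{T2}\\
X\supseteq Y\ \Rightarrow\ T(X)\subseteq T(Y),\quad\text{and conversely if $X$ is closed.}\label{T3}
\end{gather}
Here \eqref{T1} and the first half of \eqref{T3} are immediate from the definition of $T$. For \eqref{T2}, note that $X\subseteq\tr{\chi\to\xi}$ if and only if $X\cap\tr\chi\subseteq\tr\xi$. For the converse in \eqref{T3}, note that $T(X)\subseteq T(Y)$ says that every truth set containing $X$ contains $Y$.

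Now put $E=\tr\phi$ and $F=\tr\psi$. By \eqref{T1}, the hypothesis of the axiom, if there is one, is equivalent to that of the property. By \eqref{RI} and \eqref{T2}, the two sides of the conclusion of the axiom are the theories of the two sides of the conclusion of the property. Under the proviso, the latter are closed events. Both claims now follow from \eqref{T3}.
\end{proof}

\begin{proposition}
\label{PROP:main}
Let $\tau$ be update, strong update or revision.
\begin{enumerate}[label=(\Alph*)]
\item Let $s$ be a state of a model of type $\tau$, for instance of any model based on a frame of type $\tau$. If $\tau$ is strong update, assume that $s$ is pointed or $K_s$ is incomplete. Then the partial function at $s$ extends to a function of type $\tau$ based on $K_s$.
\item Let $\bullet$ be a function of type $\tau$ based on a consistent, deductively closed set $K$. Then there are a model of type $\tau$, in which no consistent formula is null, and a state $s$ such that $K_s=K$ and $K_s\circ\phi=K\bullet\phi$ for all $\phi$. The state $s$ is pointed if and only if $K$ is complete. If $\At$ is finite, the model is based on a frame of type $\tau$.
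\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(A)} Write $K=K_s$ and define
\[
K\bullet\phi=\begin{cases}Cn(\phi)&\text{if $\phi$ is null,}\\ K\circ\phi&\text{otherwise.}\end{cases}
\]
The basic axioms hold, because $\varnothing\ne c(\tr\phi)\subseteq\tr\phi$ for non-null $\phi$ and because equivalent formulas have the same truth set and the same consequences. By Lemma \ref{LEM:main}, $\circ$ satisfies those axioms of Table \ref{TAB} that $\tau$ requires. (Strong update requires $(\ast8)$ only if $K$ is complete, and then $s$ is pointed.) We show that they pass to $\bullet$; axiom $(\diamond7)$ then follows from Lemma \ref{LEM:redundant}. Only instances with a null input need attention.

In the first three rows, if $\phi$ is null, then the consistent set $K$ contains $\neg\phi$. So the hypotheses of $(\diamond2)$ and $(\ast4)$ fail, and the right side of $(\ast3)$ is $\Phi_0$.

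In the last three rows, if some input is null, then $\phi\wedge\psi$ is null. If $\phi$ is not null, then the consistent set $K\bullet\phi$ contains $\neg\psi$. So the hypotheses of $(\diamond6)$ and $(\ast8)$ fail, and the right side of $(\diamond5)$ is $\Phi_0$. If $\phi$ is null, then
\[
K\bullet(\phi\wedge\psi)=Cn(\phi\wedge\psi)=(K\bullet\phi)+\psi,
\]
which gives $(\diamond5)$ and $(\ast8)$. In $(\diamond6)$ we may by symmetry take $\psi$ to be null as well, and the hypothesis then says that $\phi$ and $\psi$ are equivalent.

\medskip\noindent
\textbf{(B)} Let $S$ be the set of maximally consistent sets of formulas and let $V(p)=\{w\in S:p\in w\}$, so that $\tr\phi=\{w\in S:\phi\in w\}$. For $\Gamma\subseteq\Phi_0$ the event $\md\Gamma=\{w\in S:\Gamma\subseteq w\}$ is closed, and $T(\md\Gamma)=Cn(\Gamma)$ by Lindenbaum's lemma. In particular, only contradictions are null, and formulas with the same truth set are equivalent. For $w\in S$ and $E\ne\varnothing$ put
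\[
\mathcal B(w)=\md K,\qquad
f(w,E)=\begin{cases}\md{K\bullet\phi}&\text{if $w\in\md K$ and $E=\tr\phi$ for some $\phi$,}\\ E&\text{otherwise.}\end{cases}
\]
The set $\md K$ is nonempty since $K$ is consistent. By the basic axioms, $f$ is well defined and $\varnothing\ne f(w,E)\subseteq E$. Weak Centering holds because, by Lemma \ref{LEM:redundant}, every $w\in\md K\cap\tr\phi$ satisfies $w\supseteq K+\phi\supseteq K\bullet\phi$. So we have a model.

At any state $s$ we have $B=\md K$ and $c(\tr\phi)=\md{K\bullet\phi}$ for all $\phi$, both sides being empty if $\phi$ is a contradiction. Taking theories gives $K_s=K$ and $K_s\circ\phi=K\bullet\phi$. Since these events are closed, Lemma \ref{LEM:main} turns each axiom of Table \ref{TAB} satisfied by $\bullet$ into the corresponding property for truth sets. This also covers $P_{\diamond9}$, because $\md K$ is a singleton exactly when $K$ is complete. Remark \ref{REM:free} gives $P_{\diamond7}$. Hence the model is of type $\tau$. If $\At$ is finite, every event is a truth set, so the frame is of type $\tau$ too.
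\end{proof}

\section{Comparing with the original statement}
\label{SEC:compare}

The next proposition accounts for the differences between Proposition \ref{PROP:main} and Propositions 7, 8 and 11 of \cite{Bon23}. Its proof is in the appendix.

\begin{proposition}
\label{PROP:sharp}
Suppose that there are at least two atoms.
\begin{enumerate}[label=(\roman*)]
\item If $\At$ is infinite, there is a function of all three types with the following feature: in no model whose frame satisfies $P_{\diamond5}$ for all events is the partial function at a state equal to its restriction to the consistent formulas.
\item In some model based on a strong update frame, the partial function at a state violates $(\diamond9)$.
\item In some model whose frame satisfies $P_{\ast4}$ and $P_{\ast8}$ for all events, the partial function at a state violates $(\diamond5)$.
\item For revision, the model in Proposition \ref{PROP:main}(B) can be chosen so that $P_{\ast4}$ and $P_{\ast8}$ hold for all events, whether $\At$ is finite or infinite.
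\end{enumerate}
\end{proposition}

For update, then, part (A) is true as printed in \cite{Bon23}. For strong update it needs the additional hypothesis, by (ii). For both, part (B) with the properties imposed on all events is true if and only if $\At$ is finite, by (i). The construction in \cite{Bon23} does not meet this obstacle because it defines the selection function, and checks the properties, on truth sets only.

For revision there are two readings. Section 6 of \cite{Bon23} obtains revision frames by strengthening strong update frames, so that they satisfy $P_{\diamond5}$. This is our Definition \ref{DEF:models}, and the situation is the same as for update. Definition 11 of \cite{Bon23}, however, lists only $P_{\ast4}$ and $P_{\ast8}$. On that reading (A) is false, by (iii), and (B) is true, by (iv).

\section{Related literature}
\label{SEC:lit}

The semantics, the characterization, the extension by $Cn(\phi)$ and the canonical selection function $\md{K\bullet\phi}$ are due to Bonanno \cite{Bon23}, as is the second claim of Lemma \ref{LEM:redundant}. The union $c(E)$ also occurs in some of his frame properties. We know of no proof of the characterization other than his. His later work \cite{BonKM} translates the axioms into a modal language, and his earlier work \cite{Bon09} studies when the partial function given by a choice function extends to an AGM function. What we add is the uniform proof and the determination of which clauses of the statement hold.

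The idea behind Lemma \ref{LEM:main} is not new. Facts \eqref{T1}--\eqref{T3} belong to the familiar Galois connection between theories and sets of models, which underlies Grove's representation of revision \cite{Gro88}. Rott \cite{Rot93} and Lehmann \cite{Leh01}, among others, match postulates for belief change or nonmonotonic inference with conditions on choice functions; \cite{Leh01} also describes the related work of Lindstr\"om and Schlechta. In that literature $P_{\diamond5}$ is Chernoff's condition, or Sen's property $\alpha$. The derivation of $P_{\diamond7}$ from it appears in \cite[Lemma 2]{Leh01}, and the corresponding derivation in Lemma \ref{LEM:redundant} is classical in the case of revision \cite{Gar88}.

Lehmann \cite[Section 6]{Leh01} likewise imposes his conditions on definable sets only, and our proof of Proposition \ref{PROP:sharp}(iv) uses a variant of his extension of a choice function to arbitrary sets. The example for (i) adapts the descending chains known from Lewis's discussion of the Limit Assumption \cite{Lew73} and from the preferential relations without well-founded models of Lehmann and Magidor \cite{LM92}.

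\section{Conclusion}
\label{SEC:concl}

We have derived the Kripke-Lewis characterizations of update, strong update and revision, with the three qualifications stated in the Introduction, from one observation: the theory map carries the semantic properties to the axioms, and loses no information on closed events. The three notions of belief change differ only in the rows of Table \ref{TAB} that they require, and the proof treats all of them at once.

\appendix
\section{Proof of Proposition \ref{PROP:sharp}}

In the first three parts, $f(t,E)=E$ wherever no other value is specified.

\medskip\noindent
\textbf{(i)} Let $\At=\{p_1,p_2,\dots\}$ and $\theta_n=p_n\wedge\neg p_1\wedge\dots\wedge\neg p_{n-1}$. These formulas are consistent and pairwise incompatible. Take $S$ and $V$ as in the proof of Proposition \ref{PROP:main}(B), and let $w_0$ be the state at which all atoms are false. Put $r(w_0)=0$, and $r(w)=1/n$ for $w\in\tr{\theta_n}$.

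The function $r$ attains a minimum on each nonempty truth set $\tr\phi$. This is clear if $w_0\in\tr\phi$. Otherwise, let the atoms of $\phi$ be among $p_1,\dots,p_m$. Then $\phi$ implies $p_1\vee\dots\vee p_m$, so $r$ takes at most $m$ values on $\tr\phi$.

Let $\mathcal B(w)=\{w_0\}$ for all $w$, and for each nonempty truth set $E$ let $f(w_0,E)$ be the set of minimizers of $r$ in $E$. For truth sets we then have $c(E)=B$ whenever $w_0\in E$, and $c(E\cap F)=c(E)\cap F$ whenever the right side is nonempty. These two facts give all the properties in Table \ref{TAB}; for $P_{\diamond6}$, both $c(E)$ and $c(F)$ equal $c(E\cap F)$. Every state is pointed and only contradictions are null. By Proposition \ref{PROP:main}(A), the function $\circ$ of this model is therefore of all three types. It satisfies
\begin{equation}
\label{EQ:chain}
\neg\theta_n\in K\circ(\theta_n\vee\theta_{n+1})\qquad\text{for all }n.
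\end{equation}

Suppose that its restriction to the consistent formulas is the partial function at a state of a model whose frame satisfies $P_{\diamond5}$ for all events. In that model $E=\bigcup_n\tr{\theta_n}$ is nonempty. Choose $t\in c(E)$, choose $n$ with $t\in\tr{\theta_n}$, and let $F=\tr{\theta_n\vee\theta_{n+1}}\subseteq E$. By $P_{\diamond5}$ and \eqref{EQ:chain},
\[
t\in c(E)\cap F\subseteq c(F)\subseteq\tr{\neg\theta_n},
\]
a contradiction.

\medskip\noindent
\textbf{(ii)} Let $S=\{a,b,x,y,z\}$. Give $a,x,y,z$ the four different truth assignments to two atoms, make all other atoms false, and let $b$ agree with $a$ on all atoms. Choose formulas with
\[
\tr\phi=\{x,y,z\},\qquad\tr\psi=\{x,y\},\qquad\tr\chi=\{x\}.
\]
Let $\mathcal B(t)=\{a,b\}$ for all $t$. Let $f(a,E)$ consist of the first element of $E$ in the order $a,b,x,y,z$, and $f(b,E)$ of the first in the order $b,a,z,y,x$. Then $P_{\diamond2}$ is clear. $P_{\diamond5}$ holds because the first element of $E$ remains first in any subset that contains it. $P_{\diamond9}$ holds because no state is pointed.

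At any state $s$, the set $K_s$ is complete, $c(\tr\phi)=\{x,z\}$ and $c(\tr{\phi\wedge\psi})=\{x,y\}$. Thus $\neg\psi\notin K_s\circ\phi$, while $\chi$ belongs to $(K_s\circ\phi)+\psi=T(\{x\})$ but not to $K_s\circ(\phi\wedge\psi)$.

\medskip\noindent
\textbf{(iii)} Let $S=\{a,x,y,z\}$, with the valuation and the formulas of (ii). Let $\mathcal B(t)=\{a\}$ for all $t$, let $f(a,E)=\{a\}$ if $a\in E$, and let $f(a,\{x,y\})=\{x\}$. Then $P_{\ast4}$ is clear. $P_{\ast8}$ holds because either $c(E)=E$, or $c(E)$ is a singleton that is also selected from every subset of $E$ containing it. But $\chi$ belongs to $K_s\circ(\phi\wedge\psi)=T(\{x\})$ and not to $(K_s\circ\phi)+\psi=T(\{x,y\})$.

\medskip\noindent
\textbf{(iv)} Start from the model constructed in Proposition \ref{PROP:main}(B), where $B$ and $c$ do not depend on the state. By $P_{\ast3}$ and $P_{\ast4}$ we have $c(S)=B$. For an arbitrary event $X$ put
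\[
d(X)=\bigcup\{X\cap c(E): E\text{ is a truth set containing }X\}.
\]
Let $c'(X)=d(X)$ if this set is nonempty, and $c'(X)=X$ otherwise. Redefine $f(w,X)=c'(X)$ for $w\in B$ and $X\neq\varnothing$. By $P_{\diamond5}$, nothing changes on truth sets. Clearly $\varnothing\ne c'(X)\subseteq X$ for $X\ne\varnothing$, and Weak Centering holds because $X\cap B=X\cap c(S)\subseteq d(X)$.

To prove $P_{\ast8}$, suppose that $x\in c'(X)\cap Y$. If $d(X)=\varnothing$, then $c'(X\cap Y)\subseteq X\cap Y=c'(X)\cap Y$. Otherwise $x\in X\cap Y\cap c(E)$ for some truth set $E\supseteq X$, so $c'(X\cap Y)=d(X\cap Y)$. For each truth set $F\supseteq X\cap Y$ we have $x\in c(E)\cap F$. Hence $P_{\diamond5}$ and $P_{\ast8}$ for truth sets give
\[
X\cap Y\cap c(F)\subseteq c(F)\cap E\subseteq c(E\cap F)\subseteq c(E).
\]
It follows that $c'(X\cap Y)\subseteq X\cap Y\cap c(E)\subseteq c'(X)\cap Y$. Finally, $P_{\ast4}$ follows from the case $X=S$.\hfill$\square$

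\end{document}
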